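\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Fh}{\hat F}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathrm{err}}

\title{Exact and Minimax-Optimal Spatio-Temporal Decoupling\\ for Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online conformal predictor can calibrate on recent scores or on scores from similar states. When the score distribution is an unknown mixture of a temporal law and a spatial law, both choices are biased, and no past score need have the law of the next one. We introduce \textbf{Audited Flow Conformal Prediction (AF-CP)}, a polynomial-time randomized method that calibrates with signed weights given by electrical flows between time epochs and states. We prove three results. (i) Coverage equals $1-\alpha$ exactly, at every step and conditionally on all epochs and states, however large the drift and the state effects. The same holds in every model whose score distribution is linear in known features. (ii) The minimax conditional coverage error at a given step has the order of the square root of an effective resistance. It remains this large even if only one channel is active and we do not know which. (iii) On every stream of $T$ steps with $N$ epochs and states in total, AF-CP has cumulative conditional coverage error $O(\sqrt{NT})$ and, under density bounds, Winkler regret $O(N\log(eT/N))$ against the true conditional quantiles. Both rates are optimal even among methods with no coverage guarantee, while quantiles with preassigned nonnegative weights can have linear cumulative error. The main restriction is that states are exogenous. We show that exact coverage forces trivial intervals if states may be chosen arbitrarily from past scores.
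\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal prediction (CP) has exact finite-sample coverage when the test score is exchangeable with the calibration scores \citep{Vovk05}. In a data stream this fails in two ways at once: the score distribution changes with time, and it depends on the current state. Recency weighting addresses the first failure and localization the second.

\citet{FangLee26} propose to \textbf{decouple} the two. Their method, SA-BCP, estimates one distribution from recent scores and another from similar states, and mixes them through an evidence gate. Its coverage guarantee is asymptotic and carries a bias, which is shown to vanish when the state alone determines the law. Its optimality result concerns the gate parameter. This leaves open the case that motivates decoupling. \emph{If time and state both matter, can the two sources of evidence be combined with exact coverage, and how accurate can any combination be?}

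We answer both questions when the true law is an unknown mixture of a temporal and a spatial law. The right combination subtracts some past distributions from others. Its weights are therefore not probabilities, and the usual rank argument for conformal validity is unavailable. We replace that argument with a different mechanism.

\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Exact coverage with signed weights.} AF-CP covers with probability exactly $1-\alpha$ in every linear model for the score distribution. It is also exact if the scores are only exchangeable within states, or only within epochs, without being told which (Theorem~\ref{thm:valid}).
\item \textbf{The optimal accuracy of decoupling.} For every design, the minimax error is determined up to constants by an effective resistance. AF-CP attains it whenever subsampling degrades the design at most polynomially (Theorem~\ref{thm:opt}).
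\item \textbf{Tight online rates.} With no condition on the design, AF-CP attains the minimax cumulative error and Winkler regret up to constant factors (Theorem~\ref{thm:online}).
\item \textbf{Two obstructions.} Preassigned nonnegative weights cannot achieve these rates, and arbitrary score-dependent states rule out informative exact coverage (Theorem~\ref{thm:nec}).
\end{enumerate}

\textbf{Findings.} Handling both channels costs the \emph{sum} of the numbers of epochs and states, although the number of different score laws can be their product. Exact coverage adds only a constant factor to the minimax cumulative error.

\textbf{Paper organization.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:method} defines the method. Section~\ref{sec:theory} states and proves all results. Section~\ref{sec:disc} discusses their scope.

\section{Related Work}
\label{sec:related}

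\noindent\textbf{Non-exchangeable and online CP.} Weighted CP is valid under known likelihood ratios \citep{Tibshirani19}. With fixed nonnegative weights, \citet{Barber23} bound the coverage loss by a weighted total variation distance, which can have constant order in our model. Adaptive conformal inference \citep{Gibbs21} controls time-averaged coverage on arbitrary sequences, and Bayesian CP \citep{Zhang24} controls quantile regret. Neither gives coverage at a specified step and state. \citet{Liang26} obtain near-minimax cumulative training-conditional coverage error under temporal drift. We treat drift and state effects together, and require exact coverage at every step.

\noindent\textbf{State-conditional CP.} Informative coverage conditional on a continuous feature is impossible without assumptions \citep{Vovk12,Lei14}. Mondrian CP is exact within cells \citep{Vovk05}, but has no calibration data when the current epoch--state pair is new. Localized CP \citep{Guan23,Hore23} and conditional calibration \citep{Gibbs23,Duchi25} need no model for the conditional law, and their finite-sample guarantees average over a random test feature. We assume that the conditional law is linear in the features and obtain equality at each fixed feature value.

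\noindent\textbf{Panel data and signed combinations.} Our mixture model is known in econometrics. \citet{Roth23} show, for two groups and two periods, that it is equivalent to parallel trends under all monotone transformations, and that it identifies a distribution as a signed combination of others. Finite-sample conformal inference for panel counterfactuals rests on exchangeable residuals or scores \citep{Chernozhukov21,LiuXu26}. Signed combinations also occur in CP with label noise, where \citet{Sesia23} add a finite-sample safety margin. Such a margin would give one-sided coverage here too, at the price of over-coverage of the same order as the estimation error. To our knowledge, informative intervals with exact coverage were not known in our model.

\noindent\textbf{Tools.} The link between two-way layouts and electrical networks is classical \citep{Tjur91}. \citet{CaiLow04} showed that estimation over a union of convex models can be much harder than over each one. We use Horvitz--Thompson reweighting \citep{HT52}, sample splitting, and a maximal inequality for four-wise independent signs due to \citet{Braverman17}. The difficulty of keeping an unbiased estimator in a prescribed range is familiar from Bernoulli factories \citep{Keane94}. Our counting lemma removes, for graphs, a logarithm lost by the determinant argument for online leverage scores \citep{Cohen16}. Its short-path version uses greedy spanners \citep{Althofer93} in layers, as in \citet{Koutis14}.

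\section{Methodology}
\label{sec:method}

\subsection{Problem Setup and Notation}

At step $t$ a base predictor gives the score $E_t=|Y_t-\hat f_t(X_t)|$. A \emph{rule} uses past scores and independent randomness to choose $\hat q_t\in[-\infty,\infty]$, and reports the interval $\{y:|y-\hat f_t(X_t)|\le\hat q_t\}$. Each step has two labels known in advance: an \emph{epoch} $b_t$, such as a calendar block, and a \emph{state} $s_t$. The sequence of labels is the \emph{design}. It is arbitrary and fixed; if it is random, assumptions and conclusions are conditional on it.

In the \emph{two-channel model} the scores are independent with CDFs
\begin{equation}
F_t=\pi F^{\mathcal S}_{s_t}+(1-\pi)F^{\mathcal T}_{b_t}.
\label{eq:mix}
\end{equation}
The weight $\pi\in[0,1]$ and the continuous CDFs $F^{\mathcal S}_s,F^{\mathcal T}_b$ are unknown and unrestricted. We call the law \emph{purely spatial} if $\pi=1$ and \emph{purely temporal} if $\pi=0$.

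More generally, let the design consist of vectors $x_t\in\mathbb R^m$ with an intercept, meaning that some linear functional equals $1$ on all of them. The scores are \emph{$\epsilon$-linear} if they are independent with continuous CDFs and, for some unknown $\mu:\mathbb R\to\mathbb R^m$,
\begin{equation}
|F_t(r)-x_t^\top\mu(r)|\le\epsilon\qquad\text{for all }t,r.
\label{eq:lin}
\end{equation}
Model~\eqref{eq:mix} is $0$-linear for the \emph{two-channel features} $x_t=e_{b_t}+e_{s_t}$, which have one coordinate for each epoch and each state.

We measure accuracy by the conditional coverage error
\[
\err_t=|F_t(\hat q_t)-(1-\alpha)|.
\]
This is the conditional probability that the reported interval and the oracle interval disagree about $Y_t$. Exact coverage alone is trivial: report $+\infty$ with probability $1-\alpha$ and $-\infty$ otherwise. The task is to be exact while making $\err_t$ small.

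We write $[n]=\{1,\dots,n\}$ and $\nu=\alpha(1-\alpha)$. Products of weight and sign vectors are coordinatewise.

\subsection{Spatio-Temporal Decoupling by Flows}

An example shows why a gate is not enough. Take $\pi=1/2$ and a large panel in which each state occurs once per epoch. Half the epochs and half the states are calm, with law $\mathrm{Unif}[0,1]$. The rest are turbulent, with law $\mathrm{Unif}[1,2]$. If both current labels are turbulent, the next score is surely turbulent. However, only $3/4$ of the scores from the same epoch are turbulent, and likewise for the same state. For $\alpha<3/4$, every convex combination of these two channels has limiting miscoverage $4\alpha/3$. Adding the channels and subtracting the pooled law gives the correct fraction, $\frac34+\frac34-\frac12=1$.

For a general design and $v\in\mathbb R^{t-1}$, put $\Fh[v](r)=\sum_{i<t}v_i\I(E_i\le r)$. Fix $L\in[1,\infty]$. Call $w$ \emph{admissible on} $B\subseteq[t-1]$ if it is supported on $B$ and
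\[
\sum_i w_ix_i=x_t,\qquad \|w\|_1\le L.
\]
Let $R_t(B)$ be the least value of $\|w\|_2^2$ over such $w$, or $\infty$ if there is none, and put $R_t=R_t([t-1])$. Admissible weights sum to $1$, and under \eqref{eq:lin} they satisfy
\begin{equation}
\Big\|\sum_iw_iF_i-F_t\Big\|_\infty\le\epsilon_L:=(L+1)\epsilon,
\label{eq:bias}
\end{equation}
where $\epsilon_L=0$ if $\epsilon=0$. We take $L=\infty$ unless stated otherwise.

For two-channel features, view observation $i$ as a unit resistor directed from vertex $b_i$ to vertex $s_i$. Admissible weights are then the unit flows from $b_t$ to $s_t$, so $R_t$ is the \emph{effective resistance} between the current epoch and the current state. We use two standard facts about the resistance $R$ between vertices $x,y$ of a finite multigraph \citep[Chapters 2 and 4]{Lyons16}.
\begin{itemize}
\item \emph{Dirichlet's principle.} Some $[0,1]$-valued function $g$ on the vertices has $g(x)=0$, $g(y)=1$ and $\sum_{\text{edges }ab}(g(a)-g(b))^2=1/R$.
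\item \emph{Kirchhoff's formula.} In a connected graph, $R$ is the number of spanning two-tree forests separating $x$ from $y$, divided by the number of spanning trees.
\end{itemize}

\subsection{Audited Quantile Construction}
\label{sec:stage}

The method works in stages. A stage proposes a quantile from half of its data, the \emph{pilot}, and estimates the coverage of that proposal without bias from the other half. It then either reports the proposal or defers to the next stage, whose target level is shifted to cancel the estimated error. With signed weights the shifted level could leave $[0,1]$, and clipping it would destroy exactness. We prevent this by averaging over splits and auditing each proposal \emph{using pilot data only}.

Fix $\Lambda\ge4$ and put $\eta=1/(4\Lambda^2)$. A stage receives a fold $I\subseteq[t-1]$, a level $\tau\in(0,1)$, and a finite list $\Sigma$ of vectors in $\{\pm1\}^{t-1}$. The coordinates of a uniformly chosen member of $\Sigma$ must be four-wise independent uniform signs.

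\noindent\textbf{Weights.} Put $B_\sigma=\{i\in I:\sigma_i=-1\}$. Let $\delta\in(0,\infty]$ be the least number such that $R_t(B_\sigma)\le\delta^2$ for at least half of $\Sigma$. If $\delta=\infty$, the stage is skipped and we set $\bar a=0$ and $\tau'=\tau$. Otherwise let $\G$ be the sublist on which $R_t(B_\sigma)\le\delta^2$. Write $\langle\cdot\rangle$ for the average over $\G$, and $\|Z\|_\G=\langle Z_\sigma^2\rangle^{1/2}$. Let $w$ and $w^\sigma$ be the admissible vectors of least Euclidean norm on $I$ and on $B_\sigma$. None of these objects depends on the scores.

\noindent\textbf{Proposal and audit.} For $\sigma\in\G$, with $\inf\emptyset=+\infty$, define
\begin{align}
G_\sigma&=\Fh[(1+\sigma)w],\qquad q_\sigma=\inf\{r:G_\sigma(r)\ge\tau\},\label{eq:pilot}\\
M_\sigma^2&=\frac1{|\G|}\sum_{\sigma'\in\G}\big\|\Fh[(1+\sigma)(w^{\sigma'}-w)]\big\|_\infty^2,\\
a_\sigma&=(1-\eta)\,\I\big(M_\sigma+26\delta\le\eta\tau(1-\tau)\big).\label{eq:audit}
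\end{align}
Since $1+\sigma$ vanishes on $B_\sigma$, neither $q_\sigma$ nor $a_\sigma$ uses a score from $B_\sigma$.

\noindent\textbf{Level correction.} Set
\begin{equation}
D_\sigma=\Fh[w^\sigma](q_\sigma)-\tau,\qquad \bar a=\langle a_\sigma\rangle,\qquad
\tau'=\tau-\frac{\langle a_\sigma D_\sigma\rangle}{1-\bar a}.
\label{eq:level}
\end{equation}
Lemma~\ref{lem:audit} shows that $\tau'\in(0,1)$ for all distinct score values. Algorithm~\ref{alg} chains the stages over folds of geometrically decreasing size.

\begin{algorithm}[ht]
\caption{AF-CP at step $t$}
\label{alg}
\begin{algorithmic}[1]
\State Put each $i<t$ independently in fold $I_j$ with probability $2^{-j}$, $j\ge1$
\State Let $J$ be the index of the last nonempty fold ($J=0$ if $t=1$)
\State Form $\Sigma$ by multiplying a fixed four-wise independent list by one uniform sign vector
\State $\tau_1\gets1-\alpha$
\For{$j=1,\dots,J$}
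\State Run the stage on $(I_j,\tau_j,\Sigma)$ and set $\tau_{j+1}\gets\tau'$
\State Unless it is skipped, draw $\sigma$ uniformly from $\G$ and \Return $q_\sigma$ with probability $a_\sigma$
\EndFor
\State \Return $+\infty$ with probability $\tau_{J+1}$, and $-\infty$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Implementation Details}

Four-wise independent lists of size $O(t^2)$ are explicit \citep{Alon86}. A stage therefore solves $O(t^2)$ least-norm problems and evaluates $O(t^4)$ maxima of partial sums. The expected number of stages is $O(\log t)$. The method needs neither the horizon nor the number of labels, and $\Lambda=4$ suffices for the online results.

\section{Theoretical Guarantees}
\label{sec:theory}

Positive constants $c,C$ depend only on $\alpha$ and $\Lambda$. A subscript $j$ refers to stage $j$. All stage quantities are defined whether or not the algorithm reaches that stage. We begin with two lemmas; the proof of the first is included to fix the constant in \eqref{eq:audit}.

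\begin{lemma}[Maximal Inequality]
\label{lem:max}
Fix $v\in\mathbb R^{t-1}$.

(i) For fixed scores and four-wise independent uniform signs, $(\E_\sigma\|\Fh[\sigma v]\|_\infty^2)^{1/2}\le8.3\|v\|_2$.

(ii) For independent scores, $(\E\|\Fh[v]-\sum_iv_iF_i\|_\infty^2)^{1/2}\le17\|v\|_2$.
\end{lemma}

\begin{proof}
(i) Assume $\|v\|_2=1$ and sort the scores. It suffices to bound $\max_k|Z_k|$, where $Z_k=\sum_{i\le k}\sigma_iv_i$. Put $u_k=\sum_{i\le k}v_i^2$ and divide $[0,1]$ into $2^\ell$ dyadic cells, the last one closed. Let $k_\ell\ge0$ be the least index with $u_{k_\ell}$ in the same cell as $u_k$. Then $Z_k=\sum_{\ell\ge0}(Z_{k_{\ell+1}}-Z_{k_\ell})$.

As $k$ varies, there are at most $2^\ell$ nontrivial increments at level $\ell$, one per cell. Each has variance at most $2^{-\ell}$, and hence fourth moment at most $3\cdot4^{-\ell}$. The $L^4$ norm of $\max_k|Z_k|$ is thus at most $\sum_{\ell\ge0}(3\cdot2^{-\ell})^{1/4}<8.3$.

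(ii) Symmetrization with an independent copy of the scores costs a factor $2$. Apply (i).
\end{proof}

\begin{lemma}[Audit]
\label{lem:audit}
Consider a stage with $\delta<\infty$ and arbitrary distinct scores. Put $M=\langle\|\Fh[w^\sigma-w]\|_\infty^2\rangle^{1/2}$. Then
\[
\|M_\sigma-M\|_\G\le12\delta,\qquad
|\tau'-\tau|\le\min\{\tau(1-\tau),\ (M+14\delta)/\eta\}.
\]
In particular, $\tau'\in(0,1)$.
\end{lemma}

\begin{proof}
The vector $w$ is the projection of $0$ on a convex set containing $w^\sigma$. Hence $\|w\|_2^2+\|w^\sigma-w\|_2^2\le\|w^\sigma\|_2^2\le\delta^2$. Since $\G$ contains at least half of $\Sigma$ and $8.3\sqrt2<12$, Lemma~\ref{lem:max}(i) gives
\begin{equation}
\big\langle\|\Fh[\sigma v]\|_\infty^2\big\rangle\le(12\delta)^2\qquad\text{for each fixed $v$ with }\|v\|_2\le\delta.
\label{eq:twelve}
\end{equation}
By the triangle inequality,
\[
(M_\sigma-M)^2\le\frac1{|\G|}\sum_{\sigma'\in\G}\|\Fh[\sigma(w^{\sigma'}-w)]\|_\infty^2.
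\]
Averaging over $\sigma$ and applying \eqref{eq:twelve} for each $\sigma'$ proves the first claim.

The jumps of $G_\sigma$ have size at most $2\delta$. So if $q_\sigma$ is finite, then $G_\sigma(q_\sigma)\in[\tau,\tau+2\delta]$. If $q_\sigma=\infty$, then $G_\sigma(\infty)<\tau<1=\Fh[w^\sigma](\infty)$. In both cases
\[
|D_\sigma|\le\|\Fh[w^\sigma]-G_\sigma\|_\infty+2\delta
\le\|\Fh[w^\sigma-w]\|_\infty+\|\Fh[\sigma w]\|_\infty+2\delta.
\]
Thus $\|D\|_\G\le M+14\delta$. As $1-\bar a\ge\eta$, this gives $|\tau'-\tau|\le(M+14\delta)/\eta$.

If all $a_\sigma$ vanish, then $\tau'=\tau$. Otherwise \eqref{eq:audit} gives $0\le a_\sigma M_\sigma\le\eta\tau(1-\tau)-26\delta$ for every $\sigma\in\G$. By Cauchy--Schwarz,
\[
|\langle a_\sigma D_\sigma\rangle|\le\|a\|_\G M+14\delta
\le\|a_\sigma M_\sigma\|_\G+\|M_\sigma-M\|_\G+14\delta\le\eta\tau(1-\tau).
\]
Dividing by $1-\bar a\ge\eta$ completes the proof.
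\end{proof}

\begin{theorem}[Exact Finite-Sample Validity]
\label{thm:valid}
For every design, every $t\ge1$ and every $\alpha\in(0,1)$, AF-CP satisfies
\[
\P(E_t\le\hat q_t)=1-\alpha
\]
in each of the following cases.

(i) The scores are $0$-linear. This includes the two-channel model \eqref{eq:mix}.

(ii) The features are two-channel, the scores are almost surely distinct, and their joint law is invariant under permutations that preserve states.

(iii) The conditions of (ii) hold with epochs in place of states.

\noindent For $\epsilon$-linear scores, $|\P(E_t\le\hat q_t)-(1-\alpha)|\le\epsilon_L$.
\end{theorem}

\begin{proof}
Condition on the folds and on $\Sigma$. The scores are almost surely distinct in all cases, so the algorithm is well defined by Lemma~\ref{lem:audit}. Given the scores, it reaches stage $j$ with probability $Q_j=\prod_{i<j}(1-\bar a_i)$. By \eqref{eq:level},
\[
Q_{j+1}\tau_{j+1}=Q_j\tau_j-Q_j\big\langle a_\sigma\Fh[w^\sigma](q_\sigma)\big\rangle_j,
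\]
where averages at skipped stages are zero. Telescoping gives
\begin{align}
\P(E_t\le\hat q_t\mid E_1,\dots,E_t)
&=\sum_{j\le J}Q_j\langle a_\sigma\I(E_t\le q_\sigma)\rangle_j+Q_{J+1}\tau_{J+1}\notag\\
&=1-\alpha+\sum_{j\le J}\Big\langle Q_ja_\sigma\Big[\I(E_t\le q_\sigma)-\sum_{i\in B_\sigma}w_i^\sigma\I(E_i\le q_\sigma)\Big]\Big\rangle_j.
\label{eq:tele}
\end{align}
Fix $j$ and $\sigma$, and condition on the scores indexed by $[t-1]\setminus B_\sigma$. This fixes $Q_j$ and $\tau_j$, which use only earlier folds. It also fixes $q_\sigma$ and $a_\sigma$.

For $\epsilon$-linear scores, the bracket in \eqref{eq:tele} has conditional mean $F_t(q_\sigma)-\sum_iw_i^\sigma F_i(q_\sigma)$. By \eqref{eq:bias} this is at most $\epsilon_L$ in absolute value. Since $\sum_jQ_j\bar a_j\le1$, we obtain (i) and the last claim.

In case (ii), consider two indices of $B_\sigma\cup\{t\}$ with the same state. Swapping their scores preserves the joint law and leaves the conditioning variables unchanged. The conditional probability of $E_i\le q_\sigma$ is therefore a function $g(s_i)$ on this index set. Admissibility gives $\sum_iw_i^\sigma g(s_i)=g(s_t)$, so the bracket again has mean zero. Case (iii) is symmetric.
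\end{proof}

By conditioning, case (i) also allows the laws $F^{\mathcal T}_b$ to be random, with arbitrary dependence across epochs.

We next bound the error. Let $B_p$ contain each index independently with probability $p$. For $u\in\{1,2\}$ put
\[
\rho_{t,u}(p)=\E\big[\min\{1,R_t(B_p\cap[t-1])\}^{u/2}\big].
\]

\begin{theorem}[Minimax Decoupling]
\label{thm:opt}
Fix a design, a step $t$ and $u\in\{1,2\}$.

(i) \emph{Minimax risk.} Over the two-channel model and all rules,
\[
c\min\{1,R_t\}^{u/2}\le\inf_{\hat q_t}\sup_F\E\,\err_t^u\le C\min\{1,R_t\}^{u/2}.
\]
The lower bound holds even if the supremum is restricted to laws that are purely spatial or purely temporal.

(ii) \emph{Risk of AF-CP.} For any $L$ and any $\epsilon$-linear scores,
\[
\E\,\err_t^u\le C\Big(\epsilon_L^u+\sum_{j\ge2}\Lambda^{-j}\rho_{t,u}(2^{-j})\Big).
\]
\end{theorem}

\begin{proof}
\emph{(i) Minimax risk.} Let $G$ be a right-continuous step function vanishing near $-\infty$, and let $q=\inf\{r:G(r)\ge\tau\}$ with $\tau\in(0,1)$. Then
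\begin{equation}
|F_t(q)-\tau|\le\|G-F_t\|_\infty.
\label{eq:cross}
\end{equation}
For finite $q$ this follows from $G(q-)\le\tau\le G(q)$ and continuity of $F_t$. For $q=\infty$ it follows from $G(\infty)\le\tau<1$. Taking $G=\Fh[w]$ for the least-norm flow and using Lemma~\ref{lem:max}(ii) proves the upper bound.

For the lower bound put $\tau=1-\alpha$. For $\theta\in[0,\nu/2]$, let $P_\theta$ have density $1+\theta/\tau$ on $[0,\tau]$ and $1-\theta/\alpha$ on $(\tau,1]$. This density lies in $[\frac12,\frac32]$, and its $\tau$-quantile is $\tau^2/(\tau+\theta)$. Bounding relative entropy by $\chi^2$ divergence gives
\[
\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac{(\theta-\theta')^2}{(\tau+\theta')(\alpha-\theta')}\le\frac{2(\theta-\theta')^2}{\nu}.
\]
If $|\theta-\theta'|=h$, the two quantiles differ by at least $4h/9$. Every threshold then has error at least $h/9$ under one of the two laws. Suppose two models have these test laws, and their laws for the past have relative entropy at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$, so every rule satisfies
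\begin{equation}
\E\,\err_t^u+\E'\err_t^u\ge\tfrac12(h/9)^u.
\label{eq:lecam}
\end{equation}

Take $g$ from Dirichlet's principle with $g(b_t)=0$ and $g(s_t)=1$, and let $h=\frac\nu2\min\{1,\sqrt{R_t}\}$. Compare the purely spatial model $E_i\sim P_{hg(s_i)}$ with the purely temporal model $E_i\sim P_{hg(b_i)}$. Their test laws are $P_h$ and $P_0$. Their laws for the past have relative entropy at most $2h^2/(\nu R_t)\le1/2$, so \eqref{eq:lecam} applies.

\emph{(ii) Risk of AF-CP.} Condition on the folds and on $\Sigma$. For a stage that is not skipped, put
\[
V_j=M+38\delta+\big\langle\|G_\sigma-F_t\|_\infty^2\big\rangle^{1/2},
\]
computed on fold $j$. This quantity does not depend on $\tau_j$. For skipped stages and for $j>J$, put $V_j=\delta_j=\infty$. Lemma~\ref{lem:max}(ii), \eqref{eq:bias} and \eqref{eq:twelve} give
\begin{equation}
(\E V_j^2)^{1/2}\le(17\delta_j+2\epsilon_L)+38\delta_j+(12\delta_j+17\delta_j+\epsilon_L)=84\delta_j+3\epsilon_L.
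\label{eq:V}
\end{equation}

Now fix the past scores. Let $U_j=V_1+\dots+V_j$ and $c_0=\eta^{3/2}\nu/2$. Let $j^*\le J+1$ be the first index with $U_{j^*}>c_0$. For $j<j^*$, Lemma~\ref{lem:audit} gives $|\tau_j-\tau_1|\le U_{j-1}/\eta\le\nu/2$, and hence $\tau_j(1-\tau_j)\ge\nu/2$. It also gives $\|M_\sigma+26\delta\|_\G\le V_j\le c_0$. By Markov's inequality, the fraction of $\G$ failing the audit is at most $c_0^2/(\eta\nu/2)^2=\eta$. Thus $1-\bar a_j\le2\eta$ for $j<j^*$, and
\[
Q_j\le(2\eta)^{j-1}\qquad\text{for all }j\le j^*.
\]
By \eqref{eq:cross}, the proposals at a stage $j<j^*$ have root mean square error at most $V_j+U_{j-1}/\eta\le U_j/c_0\le1$. Any output from stage $j^*$ onward has error at most $1$. Therefore
\begin{align*}
\E[\err_t^2\mid E_1,\dots,E_{t-1}]
&\le\sum_{j\ge1}(2\eta)^{j-1}\min\{1,U_j/c_0\}^2\\
&\le c_0^{-2}\sum_{j\ge1}j(2\eta)^{j-1}\sum_{i\le j}\min\{1,V_i^2\}
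\le2c_0^{-2}\sum_{i\ge1}\Lambda^{-2(i-1)}\min\{1,V_i^2\}.
\end{align*}
The last step uses $j\le2^{j-1}$ and $4\eta=\Lambda^{-2}$. Take expectations using \eqref{eq:V}, and take a square root if $u=1$. Still conditionally on the folds and $\Sigma$, we obtain
\[
\E\,\err_t^u\le C\Big(\epsilon_L^u+\sum_{i\ge1}\Lambda^{-i}\min\{1,\delta_i\}^u\Big).
\]

By minimality of $\delta_i$, at least half of $\Sigma$ has $R_t(B_\sigma)\ge\delta_i^2$. Each member of $\Sigma$ is marginally a uniform sign vector. So, without conditioning, each $B_\sigma$ at stage $i$ is an independent subsample at rate $2^{-i-1}$. Hence $\E\min\{1,\delta_i\}^u\le2\rho_{t,u}(2^{-i-1})$, which completes the proof.
\end{proof}

In the two-channel model, part (i) identifies $\rho_{t,u}(p)$, up to constants, as the average minimax risk from a fraction $p$ of the data. Suppose $\rho_{t,u}(p)\le C_0p^{-\gamma}\rho_{t,u}(1)$ for all $p$, and take $\Lambda\ge2^{\gamma+1}$. Then AF-CP is minimax at that step up to a factor $CC_0$. For general features we obtain exact conditional coverage at a parametric rate.

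\begin{corollary}[Exact feature-conditional coverage]
\label{cor:features}
Let $x_1,\dots,x_t\in\mathbb R^m$ be exchangeable, and let the scores be $0$-linear given these features. Then AF-CP satisfies
\[
\P(E_t\le\hat q_t\mid x_1,\dots,x_t)=1-\alpha\quad\text{a.s.},\qquad \E\,\err_t^2\le Cm/t.
\]
\end{corollary}

\begin{proof}
The equality is Theorem~\ref{thm:valid}. Fix $B\subseteq[t-1]$ and put $R=R_t(B)$. The leverage of $x_t$ among the features indexed by $B\cup\{t\}$ is $R/(1+R)$, read as $1$ if $R=\infty$. Leverages sum to at most $m$, so exchangeability gives $\E\min\{1,R\}\le2m/(|B|+1)$. For $|B|\sim\mathrm{Bin}(t-1,p)$ we have $\E(|B|+1)^{-1}\le1/(pt)$. Thus $\E\rho_{t,2}(p)\le2m/(pt)$, and Theorem~\ref{thm:opt}(ii) applies.
\end{proof}

A single step can have large resistance. The next lemma shows that no stream has many such steps.

\begin{lemma}[Few Steps Have Large Resistance]
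\label{lem:count}
Suppose a two-channel design of length $T$ uses $N$ epochs and states in total. For all $B\subseteq[T]$ and $z\in(0,1]$,
\[
\#\{t\in B:R_t(B\cap[t-1])\ge z\}\le A/z,
\]
where (i) $A=8N$ if $L=\infty$, and (ii) $A=4NL$ if $2\lceil\log_2N\rceil\le L<\infty$.
\end{lemma}

\begin{proof}
(i) Keep only the $n$ edges being counted, and insert them in time order. Deleting edges cannot decrease resistance. So each inserted edge $e=xy$ joins vertices at resistance at least $z$ in the current graph $H$.

Let $Z(H)=\sum_{\mathcal F}z^{|\mathcal F|}$, summed over acyclic edge sets. Write $Z=Z_{\rm con}+Z_{\rm sep}$ according to whether $\mathcal F$ connects $x$ and $y$. Group forests by the set $O$ of vertices connected to $x$ or to $y$:
\[
Z_{\rm con}=\sum_Oz^{|O|-1}n_1(O)Z(H-O),\qquad
Z_{\rm sep}=\sum_Oz^{|O|-2}n_2(O)Z(H-O).
\]
Here $n_1(O)$ counts spanning trees of the induced graph $H[O]$, and $n_2(O)$ counts its spanning two-tree forests separating $x$ from $y$. The resistance in $H[O]$ is at least $z$, so Kirchhoff's formula gives $n_2(O)\ge zn_1(O)$. This is trivially true also when $n_1(O)=0$. Hence $Z_{\rm sep}\ge Z_{\rm con}$, and
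\[
Z(H+e)=Z(H)+zZ_{\rm sep}\ge(1+z/2)Z(H).
\]
A forest has fewer than $N$ edges, so the final graph satisfies
\[
(1+z/2)^n\le Z\le5^N\sum_{\mathcal F}(z/5)^{|\mathcal F|}\le5^Ne^{nz/5}.
\]
Since $\log(1+z/2)\ge z\log\frac32$, we get $nz\le N\log5/(\log\frac32-\frac15)\le8N$.

(ii) Process the edges of $B$ in time order. Put each in the first of the layers $1,2,\dots$ in which its endpoints are at distance greater than $L$. No layer has a cycle of length at most $L+1$.

Each layer has fewer than $2N$ edges. Otherwise, repeatedly deleting vertices of degree at most $2$ would leave a subgraph of minimum degree at least $3$. A ball of radius $r=\lceil\log_2N\rceil$ in that subgraph would have at least $1+3(2^r-1)>N$ vertices.

If an edge enters layer $\lambda+1\ge2$, its endpoints are joined by $\lambda$ edge-disjoint earlier paths of length at most $L$. The average of their unit flows has $\|w\|_1\le L$ and $\|w\|_2^2\le L/\lambda$. All counted edges therefore lie in the first $L/z+1$ layers, which hold at most $4NL/z$ edges.
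\end{proof}

\begin{theorem}[Optimal Online Guarantees]
\label{thm:online}
Consider the two-channel model, and let $2\le N\le T$.

(i) \emph{Upper bounds.} On every design with $T$ steps and $N$ epochs and states in total, AF-CP is exact at every step and satisfies
\[
\sum_{t\le T}\E\,\err_t\le C\sqrt{NT},\qquad
\sum_{t\le T}\E\,\err_t^2\le CN\log(eT/N).
\]

(ii) \emph{Lower bounds.} On some such design, the worst-case values of these sums are at least $c\sqrt{NT}$ and $cN\log(eT/N)$ for every rule.

(iii) \emph{Winkler regret.} Suppose the scores are supported on $[0,E_{\max}]$, with densities at least $f_0>0$ there. Clip $\hat q_t$ to this range. Coverage remains exact, and the expected cumulative Winkler score exceeds that of the oracle intervals by at most $Cf_0^{-1}N\log(eT/N)$. For $E_{\max}=1$ and $f_0=1/2$, no rule has a better worst-case order.
\end{theorem}

\begin{proof}
\emph{(i)} The event $t\in B_p$ is independent of $B_p\cap[t-1]$. Lemma~\ref{lem:count} therefore gives
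\[
\sum_{t\le T}\P\big(R_t(B_p\cap[t-1])\ge z\big)\le\min\{T,A/(pz)\}.
\]
Integrating over $z\in(0,1]$ against $d(z^{u/2})$ yields
\begin{equation}
\sum_{t\le T}\rho_{t,1}(p)\le2\sqrt{AT/p},\qquad
\sum_{t\le T}\rho_{t,2}(p)\le\frac Ap\Big(1+\log_+\frac{pT}A\Big).
\label{eq:sums}
\end{equation}
Insert these bounds in Theorem~\ref{thm:opt}(ii) with $A=8N$ and $p=2^{-j}$. The series converge because $\Lambda\ge4$.

\emph{(ii)} Use one epoch and $k=N-1$ states, each visited at least $\lfloor T/k\rfloor$ times. Give state $s$ the law $P_{\theta_s}$, with the $\theta_s$ independent and uniform on $[0,\nu/2]$. Consider a step whose state has been visited $n$ times before. Fix the other parameters, let $\ell(\theta)$ be the risk as a function of the current one, and put $h=\nu/(4\sqrt{n+1})$. Since $2nh^2/\nu\le1/2$, inequality \eqref{eq:lecam} gives
\[
\frac2\nu\int_0^{\nu/2}\ell(\theta)\,d\theta
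\ge\frac1\nu\int_0^{\nu/4}\big(\ell(\theta)+\ell(\theta+h)\big)\,d\theta
\ge c(n+1)^{-u/2}.
\]
The cumulative Bayes risk is thus at least $ck\sum_{n=1}^{\lfloor T/k\rfloor}n^{-u/2}$, which has the claimed orders.

\emph{(iii)} Clipping does not change $F_t(\hat q_t)$. The Winkler score at half-width $q\ge0$ is $2q+\frac2\alpha(E_t-q)_+$. Its expected excess over the oracle half-width $q_t^*$ is
\[
\frac2\alpha\int_{q_t^*}^{q}\big(F_t(r)-(1-\alpha)\big)\,dr.
\]
At $q=\hat q_t$ this is at most $\err_t^2/(\alpha f_0)$. For the laws $P_\theta$, whose densities are at most $3/2$, it is at least $2\err_t^2/(3\alpha)$. Apply (i) and (ii).
\end{proof}

Discretization extends the additive cost to continuous states and gradual drift.

\begin{corollary}[Continuous states and gradual drift]
\label{cor:smooth}
Let $S_1,\dots,S_T\in[0,1]^d$ be arbitrary. Let the scores be independent with continuous CDFs $F_t=\pi F^{\mathcal S}(\cdot\mid S_t)+(1-\pi)F_t^{\mathcal T}$. Suppose that
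\[
\|F^{\mathcal S}(\cdot\mid s)-F^{\mathcal S}(\cdot\mid s')\|_\infty\le\|s-s'\|_\infty,\qquad
\|F^{\mathcal T}_{t+1}-F^{\mathcal T}_t\|_\infty\le\Delta\in(0,1].
\]
With labels and $L$ chosen from $T,d,\Delta$, both the coverage gap of AF-CP at each step and $T^{-1}\sum_t\E\,\err_t$ are at most $C\big(T^{-1/(d+2)}+\Delta^{1/3}\big)\log(2T)$.
\end{corollary}

\begin{proof}
Take states to be the cubes of a grid with $\lfloor T^{1/(d+2)}\rfloor$ cells per side, and epochs to be blocks of length $\lceil\Delta^{-2/3}\rceil$. Replacing $S_t$ by its cube's center and $t$ by its block's start shows that \eqref{eq:lin} holds with $\epsilon=T^{-1/(d+2)}+\Delta^{1/3}$. The number of labels used satisfies $N\le2T$ and $N\le T^{d/(d+2)}+T\Delta^{2/3}+1\le2T\epsilon^2$.

Take $L=2\lceil\log_2(2T)\rceil$. Theorem~\ref{thm:valid} bounds the gap by $(L+1)\epsilon$. Theorem~\ref{thm:opt}(ii) and \eqref{eq:sums}, with $A=4NL$, bound the average error by $C(L\epsilon+\sqrt{NL/T})\le CL\epsilon$.
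\end{proof}

The drift exponent here does not depend on $d$. For comparison, a window local in both time and state balances a bias $h$ against noise $(h^{d+1}/\Delta)^{-1/2}$, which leads to $\Delta^{1/(d+3)}$.

For the last result, call a rule a \emph{positive-weight quantile} if
\[
\hat q_t=\inf\Big\{r\ge0:\sum_{i<t}\omega_{ti}\I(E_i\le r)+H_t(r)\ge1-\alpha\Big\}.
\]
Here the $\omega_{ti}\ge0$ depend only on the design and satisfy $\sum_i\omega_{ti}\le1$. The prior term $H_t$ is fixed, continuous and nondecreasing, with $H_t(0)=0$. SA-BCP with exogenous states and any fixed gate threshold has this form.

\begin{theorem}[Obstructions]
\label{thm:nec}
(i) \emph{Positive weights.} Let $\alpha<1/2$, and suppose no epoch--state pair repeats. Every positive-weight quantile has $\sum_{t\le T}\E\,\err_t\ge\alpha(1-2\alpha)T/32$ under some purely spatial or purely temporal law.

(ii) \emph{Score-dependent states.} Fix the design before step $t$. Suppose a rule is exact at step $t$ under all purely spatial laws, whenever $s_t\in\{1,2\}$ is any measurable function of the past scores and $E_t$ is then drawn from $F^{\mathcal S}_{s_t}$. Then $\hat q_t\notin(0,\infty)$ almost surely whenever the scores have densities.
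\end{theorem}

\begin{proof}
\emph{(i)} No earlier observation shares both current labels. So at each step, either the weight on the current state or the weight on the current epoch is at most $1/2$. By symmetry, assume the former holds at $T/2$ or more steps.

Put $\beta=\frac12-\alpha$ and choose $r_0>0$ with $H_t(r_0)\le\beta/4$ for all $t\le T$. Independently make each state \emph{low}, with law $\mathrm{Unif}[0,r_0]$, with probability $\beta/4$. Otherwise give it the law $\mathrm{Unif}[2r_0,3r_0]$. Consider one of the chosen steps. With probability at least $\beta/8$, by independence and Markov's inequality, the current state is low and the other low states carry weight at most $\beta/2$. The weighted CDF at $r_0$ is then at most $\frac12+\frac{3\beta}4<1-\alpha$. Hence $F_t(\hat q_t)=1$ and $\err_t=\alpha$. Averaged over the random law, the cumulative error is at least $\alpha\beta T/16$.

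\emph{(ii)} For fixed past scores, let $\kappa_s$ be the rule's coverage probability when $s_t=s$. Selecting the state with the larger $\kappa_s$, or with the smaller, shows that $\E\max_s\kappa_s=\E\min_s\kappa_s$. Thus $\kappa_1=\kappa_2$ almost surely.

Apply this when all laws are $\mathrm{Exp}(1)$, and again after changing the law of state $1$ to $\mathrm{Exp}(2)$. Both laws of the past are equivalent to Lebesgue measure on the positive orthant. As a function of the past, $\kappa_2$ is unchanged, so $\kappa_1$ is unchanged almost everywhere. But the CDF of state $1$ has increased strictly on $(0,\infty)$. For almost every past, the threshold for state $1$ therefore puts no mass there. The same argument applies to state $2$.
\end{proof}

For example, let each of $k$ states occur once in each of $k$ epochs, so that $T=k^2$. For $\alpha<1/2$, every positive-weight quantile has worst-case cumulative error of order $T$, and cellwise Mondrian CP never has a calibration point. AF-CP is exact at all $T$ steps with cumulative error $O(T^{3/4})$.

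\section{Discussion and Conclusion}
\label{sec:disc}

\noindent\textbf{When decoupling helps.} The gain is largest when epochs and states recur separately but their pairs rarely do. The relevant measure of evidence is then the conductance $1/R_t$. Many past visits to the current state and many scores from the current epoch do not suffice if the two groups are poorly connected.

\noindent\textbf{Limitations.} \textbf{(L1)} The model must hold conditionally on the design. This generally excludes the lagged-residual states used by \citet{FangLee26}. Theorem~\ref{thm:nec}(ii) shows that some restriction is needed, but does not rule out results for a particular known state map. \textbf{(L2)} The guarantees rest on linearity or on one of the two exchangeability conditions. For continuous states and gradual drift, Corollary~\ref{cor:smooth} gives only approximate coverage. \textbf{(L3)} AF-CP is randomized. It reports an empty or unbounded interval with probability at most $\E\,\err_t^2/\min\{\alpha,1-\alpha\}^2$. Its constants are large, and we have run no experiments. \textbf{(L4)} The cumulative bounds hold on every design, but optimality at an individual step is proved only under the subsampling condition stated after Theorem~\ref{thm:opt}.

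\noindent\textbf{Extensions.} We do not know whether an exact rule can attain error $O(\sqrt{R_t})$ at every step of every design. Designs with long thin paths, which subsampling disconnects, are the obstacle to our proof. It would also be useful to make the intervals nested in $\alpha$.

\noindent\textbf{Conclusion.} Temporal and spatial evidence can be combined with exact finite-sample coverage and minimax-optimal cumulative accuracy, even when no two scores share a law. Signed flow weights provide the accuracy, and the audit makes them compatible with exact coverage.

\end{document}
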